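# Worst-Case Speed-up of Distributed Discrete-time PI+Reset Consensus: A Logarithmic Law and A Factor-Two Limit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Liu and Chen base their economic dispatch schemes on a PI consensus protocol in which an agent clears its integrator whenever its own error crosses zero (PI+R). This paper bounds how much that integrator can accelerate the consensus loop, on undirected weighted networks with arbitrary initial integrator states. Let $\varepsilon$ be the ratio of the integral gain to the proportional gain. As $\varepsilon\to0$, the worst-case asymptotic rate is $1+(\pi+o(1))/\ln(1/\varepsilon)$ times that of the proportional term alone. The slow trajectories are waves of resets circling a ring. The matching guarantee holds when the proportional gain is slightly inside its stability limit and the condition number $\kappa$ is at least $2n^3\varepsilon^{-6}$ for $n$ agents, or $2\varepsilon^{-6}$ with a leader. On such networks, tuned PI+R is strictly faster than every proportional protocol. However, for $\kappa\ge17$, no protocol in a class containing PI+R with any gains has a size-independent convergence bound with factor below $(\kappa-1)/(\kappa+3)$. This limits the guaranteed speed-up over the best proportional protocol to a factor of two.

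**Keywords:** Distributed consensus, PI+Reset controller, Clegg integrator, convergence rate, lower bound.

### Nomenclature

| Symbol | Meaning |
|---|---|
| $x^k,\ \xi^k,\ \nu^k$ | states, local errors, integrators |
| $h_1,\ h_2$ | proportional and integral gains |
| $\varepsilon,\ \Lambda$ | $h_2/h_1$ and $\ln(1/\varepsilon)$ |
| $\eta_m,\ \eta_M$ | extreme positive eigenvalues of the Laplacian $L$ |
| $\mu,\ h,\ \kappa$ | $h_1\eta_m$, $h_1\eta_M$ and $\eta_M/\eta_m$ |
| $r,\ S$ | convergence factor and speed-up |

## 1. Introduction

In distributed economic dispatch, agents must agree on a marginal cost and on an estimate of the power mismatch. Slow agreement delays the response to each load change. To shorten this delay, [1] runs both loops with PI+R protocols. Its Remark 2 explains the benefit by noting that the integral term always has the sign of the error, and its simulations show shorter settling times. How large a benefit can be guaranteed is left open. Two lines of work bear on this question.

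*1). On reset consensus.* The Clegg integrator [4] was applied to synchronization in [5], and to dispatch in [1–3]. These works address convergence and illustrate the transients numerically. To my knowledge, they do not determine a worst-case rate.

*2). On momentum and restart.* The best proportional protocol has convergence factor $(\kappa-1)/(\kappa+1)$ [6]. One memory register without resets gives $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [7]. Restarting momentum on a sign test was proposed in [8]. Its coordinate-wise version is analyzed for separable objectives in [9], and distributed restarts are coordinated among agents in [10].

In PI+R the resets are coupled but not coordinated, so one reset can trigger another. The contributions are as follows.

1. For small $\varepsilon$ and a small spectral gap, networks are constructed on which the speed-up is at most $1+(\pi+o(1))/\Lambda$ (Theorem 1).
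2. A speed-up of $1+(\pi-o(1))/\Lambda$ is proved on every network with $h\le2-1/\Lambda$ and $\mu\le\varepsilon^6/n^3$ (Theorem 2). Thus the constant $\pi$ is sharp. With a leader, the factor $n^3$ is not needed.
3. For $\kappa\ge17$, retuning the gains, or replacing the integrator by another momentum rule that resets at zero crossings, improves size-independent guarantees by at most a factor of two over the best proportional protocol (Theorem 3).

Three tools are borrowed: travelling waves of threshold-and-reset units [11], exponentially weighted frequency-domain inequalities [12], and the finite propagation speed used in first-order lower bounds [13].

Section 2 fixes the model, Section 3 proves the results, Section 4 compares the rates, and Section 5 concludes.

## 2. Preliminaries

### 2.1 The PI+R Consensus Loop

A *network* is a connected undirected graph on $n$ agents with nonnegative weights and Laplacian $L$. In a *pinned network*, which models a leader at $0$, a nonzero nonnegative diagonal matrix is added to $L$. For $h_1,h_2>0$ and $k\ge0$, the protocol is

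$$
\xi^k=Lx^k,\qquad
\nu_i^k=\begin{cases}\nu_i^{k-1}+\xi_i^k,&\nu_i^{k-1}\xi_i^k>0,\\ \xi_i^k,&\text{otherwise},\end{cases}\qquad
x^{k+1}=x^k-h_1\xi^k-h_2\nu^k. \tag{1}
$$

Since $\nu_i^k$ has the sign of $\xi_i^k$, this is (3a)–(3c) of [1] without the mismatch feedback. Only this loop is studied here. Supply-demand balance is a separate matter, and local resets can violate it [3, Remark 3].

Put $B=h_1L$ and $p=\varepsilon\nu$. Let $J_i^k=p_i^{k-1}$ at a reset and $J_i^k=0$ otherwise. Then

$$
\xi^{k+1}=\xi^k-B(\xi^k+p^k),\qquad d^k:=p^k-p^{k-1}=\varepsilon\xi^k-J^k, \tag{2}
$$

with $p_i^k\xi_i^k\ge0\ge J_i^k\xi_i^k$.

### 2.2 Performance Objective

**Definition 1.** With $|\cdot|$ the Euclidean norm, let
$$r=\sup_{x^0,\,\nu^{-1}}\ \limsup_{k\to\infty}|\xi^k|^{1/k},\qquad S=\frac{1-r}{\mu}.$$

Without the integrator, $S=1$ whenever $h+\mu\le2$. So $S$ measures what the integrator adds. Below, $o(1)$ refers to $\varepsilon\to0$ unless stated otherwise, and $C$ denotes absolute constants.

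### 2.3 Two Fourier Identities

The Fourier series of $s(\omega)=2|\sin(\omega/2)|$ is

$$
s(\omega)=\frac8\pi\sum_{\ell\ge1}\frac{1-\cos\ell\omega}{4\ell^2-1}. \tag{3}
$$

For $z=e^{i\omega}\ne1$, $0\le\lambda<2$ and $q=1-\lambda$,

$$
\operatorname{Re}\frac{-\lambda}{(z-1+\lambda)(1-z^{-1})}=\frac12H_q(\omega),\qquad
H_q(\omega):=\frac{1-q^2}{1-2q\cos\omega+q^2}\le\frac1{|\sin\omega|}. \tag{4}
$$

The identity holds because the fraction equals $z/(z-q)-z/(z-1)$. The bound holds because $(1-q^2)|\sin\omega|+2q\cos\omega\le1+q^2$. For small $\omega$ it is nearly attained at $\lambda=|\omega|$, which suggests the network built next.

## 3. Worst-Case Speed-up of PI+Reset Consensus

### 3.1 Construction of A Slow Network

Fix $h_0>0$ and put $b=\min(h_0,1)/2$. Constants in this subsection may depend on $h_0$. Let $B_N$ be the circulant matrix on $\mathbb Z_N$ with eigenvalues
$$\lambda(\omega)=\frac{b\,s(\omega)}{b+s(\omega)},\qquad \omega=\frac{2\pi j}N.$$
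By (3), the circulant $A$ with eigenvalues $s(\omega)$ is a connected weighted Laplacian. Hence $(bI+A)^{-1}$ has positive entries, and $B_N=bI-b^2(bI+A)^{-1}$ is also a weighted Laplacian.

On $N$-periodic sequences, let $\mathcal M$ annihilate constants and multiply every other harmonic $z^t=e^{i\omega t}$ by
$$m(z)=\frac{\lambda(\omega)}{z-1+\lambda(\omega)}.$$
Let $\tau(t)=t/N$ for $0\le t<N$, and set $G=-\mathcal M\tau$. This is the error produced by a sawtooth in the integrators.

**Lemma 1.** There are constants $c_0>0$ and $c_1$ such that, as $N\to\infty$,
$$G(0)=-\frac{\ln N}{2\pi}+c_1+o(1),\qquad G(t)\ge G(0)+3c_0\quad(0<t<N).$$

*Proof.* We have $\tau(t)-\tau(t-1)=1/N-\delta_0(t)$, so $G(t)-G(t-1)=(\mathcal M\delta_0)(t)$. By (4),
$$G(0)=-\frac1{2N}\sum_{\omega\ne0}H_{1-\lambda(\omega)}(\omega).$$
Since $\lambda=s+O(s^2)$, the summand is
$$\frac{\lambda(2-\lambda)}{\lambda^2+(1-\lambda)s^2}=\frac1s+O(1).$$
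It therefore differs from $1/\omega+1/(2\pi-\omega)$ by a bounded continuous function on $(0,2\pi)$. Harmonic sums and Riemann sums give the first claim.

For the second, note that on the unit circle, with the principal square root,
$$1/m(z)=1+(z-1)/b-\sqrt{-z}.$$
The imaginary part of the right side has the sign of $\operatorname{Im}z$, and the right side is negative for $z\le0$. Thus $m$ extends analytically to $\mathbb C\setminus[0,\infty)$. It is bounded near $0$ and is $O(1/|z|)$ at infinity. Cauchy's formula on a keyhole contour gives
$$m(z)=\int_0^\infty\frac{g(y)}{z-y}\,dy,\qquad g(y)=\frac1\pi\,\frac{\sqrt y}{(1+(y-1)/b)^2+y}>0 .$$
Summing over the $N$-th roots of unity $z\neq1$, we get for $1\le t\le N$
$$G(t)-G(t-1)=\int_0^\infty g(y)\left[\frac{y^{t-1}}{1-y^N}-\frac1{N(1-y)}\right]dy .$$

For each $y\ne1$, the bracket decreases in $t$ and sums to zero over $t$. Hence $G$ is concave on $\{0,\dots,N\}$, and the bracket is nonnegative at $t=1$ and nonpositive at $t=N$. By Fatou's lemma,
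$$\liminf_N\,[G(1)-G(0)]\ge\int_0^1g(y)\,dy,\qquad \liminf_N\,[G(N-1)-G(N)]\ge\int_1^\infty\frac{g(y)}y\,dy .$$
Both integrals are positive and $G(N)=G(0)$, so concavity finishes the proof. ∎

**Theorem 1.** For all small $\varepsilon$, every $h\ge h_0$ and every $0<\mu\le\varepsilon^2$, there is a network with parameters $\mu,h$ and at most $1/\varepsilon$ agents on which
$$S\le1+\frac{\pi+o(1)}{\Lambda}.$$
There is also such a pinned network. The term $o(1)$ depends only on $\varepsilon$ and $h_0$.

*Proof.* **Step 1: the ring size.** Put $\theta=\varepsilon N$ and let $N$ run from $1/(\varepsilon\Lambda)$ to $10/(\varepsilon\Lambda)$. By Lemma 1, $-G(0)-1/\theta$ passes from about $(\frac1{2\pi}-1)\Lambda$ to about $(\frac1{2\pi}-\frac1{10})\Lambda$, in steps of size $o(1)$. Choose $N$ for which it lies in $[c_0,2c_0]$. Then $\theta=(2\pi+o(1))/\Lambda$, and

$$
1+\theta G(0)\le-c_0\theta,\qquad 1+\theta G(t)\ge c_0\theta\quad(0<t<N). \tag{5}
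$$

**Step 2: the network.** Let $B$ be the Laplacian of the Cartesian product of the ring $B_N$ with two single edges, of weights $\mu/2$ and $(h-\mu-\max\lambda)/2$. It has $4N\le1/\varepsilon$ agents, and its extreme positive eigenvalues are $\mu$ and $h$.

States that are odd along the first edge and even along the second remain so under (1). On them, $B$ acts as $B_N+\mu I$. For the pinned version, replace the first edge by a pinning weight $\mu$ at every agent.

**Step 3: the wave equations.** We seek
$$\xi_i^k=\rho^k\,\Xi(k+i),\qquad p_i^k=\rho^kZ(k+i),\qquad \rho=1-\sigma\mu,\quad\sigma\in[1,2],$$
where $\Xi$ and $Z$ are $N$-periodic and $\Xi$ has mean $1$. Suppose that

$$
\Xi(0)<0<\Xi(t)\qquad(0<t<N). \tag{6}
$$

Then resets occur exactly at phases $0$ and $1$. The reset rule reads $Z=\varepsilon\mathcal R_\rho\Xi$, where
$$(\mathcal R_\rho\Xi)(0)=\Xi(0),\qquad(\mathcal R_\rho\Xi)(t)=\sum_{j=1}^t\rho^{j-t}\,\Xi(j)\quad(0<t<N).$$
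The nonzero harmonics and the mean of the first equation in (2) become, respectively,

$$
\Xi=1-\varepsilon\mathcal M_\rho\mathcal R_\rho\Xi,\qquad \sigma=1+\operatorname{mean}Z. \tag{7}
$$

Here $\mathcal M_\rho$ is defined like $\mathcal M$, with multiplier $(\lambda+\mu)/(\rho z-1+\lambda+\mu)$. It suffices to solve (7) and verify (6).

**Step 4: the solution.** Use the mean-square norm on $\mathbb Z_N$. At nonzero frequencies, $|z-1+\lambda|\ge\lambda$ and $1/\lambda=O(N)$. Therefore
$$\|\mathcal M\|\le1,\quad\|\mathcal M_\rho-\mathcal M\|=O(\mu N),\quad\|\mathcal R_1\|\le N,\quad\|\mathcal R_\rho-\mathcal R_1\|=O(\mu N^2).$$
Thus $\|\varepsilon\mathcal M_\rho\mathcal R_\rho\|=O(\theta)$. The first equation in (7) has a unique solution, continuous in $\sigma$, with $\|\Xi-1\|=O(\theta)$. Replacing $\mathcal M_\rho\mathcal R_\rho$ by $\mathcal M\mathcal R_1$ on its right side costs at most $O(\mu N^{3/2})=O(\sqrt\varepsilon)$ at each point.

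Write
$$\varepsilon\mathcal R_1\Xi=\theta\tau+E+\varepsilon\,\Xi(0)\,\delta_0,$$
where $E(0)=0$ and $E(t)-E(t-1)=\varepsilon(\Xi(t)-1)$. This $E$ is periodic because $\Xi$ has mean $1$. Clearly $\max|E|=O(\theta^2)$, and Cauchy–Schwarz over the harmonics gives
$$\max|\mathcal ME|\le\varepsilon\|\Xi-1\|\Big(\sum_{\omega\ne0}s(\omega)^{-2}\Big)^{1/2}=O(\varepsilon\theta N)=O(\theta^2).$$
The $\delta_0$ term contributes $O(\varepsilon\sqrt N)$. Hence, uniformly in $t$ and $\sigma$,
$$\Xi(t)=1+\theta G(t)+O(\theta^2),\qquad\operatorname{mean}Z=\theta/2+O(\theta^2).$$

Now (5) implies (6). The intermediate value theorem gives a $\sigma=1+\theta/2+O(\theta^2)$ that solves the second equation in (7). The resulting trajectory has $r\ge\rho$, so $S\le\sigma$. ∎

**Remark 1.** The wave starts with charged integrators. In the mismatch estimator (3f) of [1], two consecutive load changes produce this state from rest. The first sets $\xi^{-1}=\nu^{-1}$, a vector of zero sum, and the second sets $x^0$.

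**Remark 2.** The signs in (6) are strict, so the construction also works with the unit weights of [1], for suitably small $h_1$ and $\mu$, with $h\le h_0$ and more agents. Round the ring weights to multiples $jh_1$ with $j\ge2$. Replace each node by a large cluster and each edge by a circulant bipartite graph with $j$ consecutive shifts. In place of the two single edges use one long path, and multiply the wave by its slowest nonconstant eigenvector. This gives a trajectory because the reset rule is homogeneous.

### 3.2 Analysis of The Reset Integrator

**Lemma 2.** For $k\ge0$ and $\ell\ge1$, with sums over $k<j\le k+\ell$,

$$|J^{k+1}|^2\le|p^k|^2-|p^{k+1}|^2+2\varepsilon\,p^{k+1}\!\cdot\xi^{k+1}, \tag{8}$$

$$\sum|d_i^j|\le\Big(\sum|J_i^j|^2\Big)^{1/2}+2\varepsilon\sum|\xi_i^j|, \tag{9}$$

$$|p^{k+\ell}-p^k|^2\le2\sum\big(|J^j|^2+2\varepsilon\,p^j\!\cdot\xi^j\big). \tag{10}$$

*Proof.* The vectors $J^{k+1}$ and $p^{k+1}-\varepsilon\xi^{k+1}$ have disjoint supports and sum to $p^k$. This gives (8).

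Every reset in the window except the first erases only what was integrated inside the window. This gives (9).

For (10), put $\phi(a)=a|a|$, so that $(a-a')^2\le2|\phi(a)-\phi(a')|$. At step $j$, a reset changes $\phi(p_i)$ by $|J_i^j|^2$ in absolute value. Integration changes it by at most $2\varepsilon p_i^j\xi_i^j$. ∎

**Lemma 3.** Let $\varepsilon\le1/4$ and $h\le2-1/\Lambda$, and let $B^+$ be the pseudoinverse of $B$. Define
$$D^k=|\xi^k|^2+p^k\!\cdot\xi^k,\qquad V^k=\tfrac12\,\xi^k\!\cdot B^+\xi^k+\tfrac\Lambda2\big(|\xi^k|^2+2p^k\!\cdot\xi^k+\varepsilon^{-1/2}|p^k|^2\big).$$
Then

$$V^k-V^{k+1}\ge D^k-\Lambda\sqrt\varepsilon\,D^{k+1}, \tag{11}$$

and $(\xi^k,p^k)$ is bounded.

*Proof.* Put $v=\xi^k+p^k$. Since $\xi^k$ lies in the range of $B$, the first term of $V$ decreases by exactly $D^k-\frac12v\cdot Bv$. With $e^k=|\xi^k|^2+2p^k\cdot\xi^k$,
$$\Lambda^{-1}v\cdot Bv\le|v|^2-|(I-B)v|^2=|v|^2-|\xi^{k+1}+p^k|^2=e^k-e^{k+1}+2\,\xi^{k+1}\!\cdot d^{k+1}.$$
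By Young's inequality and (8),
$$\xi^{k+1}\!\cdot d^{k+1}\le\Big(\varepsilon+\frac{\sqrt\varepsilon}2\Big)|\xi^{k+1}|^2+\frac{|J^{k+1}|^2}{2\sqrt\varepsilon}\le\sqrt\varepsilon\,D^{k+1}+\frac{|p^k|^2-|p^{k+1}|^2}{2\sqrt\varepsilon}.$$
These estimates give (11).

Since $\Lambda\sqrt\varepsilon<1$, summing (11) yields $V^k-\Lambda\sqrt\varepsilon D^k\le V^0$. The left side is at least $\frac12\xi^k\cdot B^+\xi^k+\frac12\Lambda\varepsilon^{-1/2}|p^k|^2$, so the state is bounded. ∎

### 3.3 The Guaranteed Speed-up

Let $n_*=n$ for a network and $n_*=1$ for a pinned network.

**Theorem 2.** If $h\le2-1/\Lambda$ and $\mu\le\varepsilon^6/n_*^3$, then
$$S\ge1+\frac{\pi-o(1)}\Lambda,$$
where $o(1)$ depends only on $\varepsilon$.

*Proof.* Fix a trajectory and put $w^k=|\xi^k|^2+|p^k|^2$. By Lemma 3, $\rho_*:=\limsup(w^k)^{1/(2k)}\le1$. We may assume $\rho_*\ge1-2\mu$, since otherwise this trajectory obeys the claimed bound.

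**Step 1: making the initial state negligible.** Set $\rho=(1+\mu^3/2)\rho_*$, so that $|1-\rho|\le2\mu$. For sequences define $\|y\|^2=\sum_{k\ge0}\rho^{-2k}|y^k|^2$.

Suppose every term of the convergent series $\sum\rho^{-2k}w^k$ exceeded $\mu^3$ times the tail starting at that term. The tails would then decay like $(1-\mu^3)^k$, giving $\rho_*^2\le(1-\mu^3)\rho^2<\rho_*^2$. So, after a time shift and a rescaling, we may assume
$$\|\xi\|=1,\qquad w^0\le\mu^3(1+\|p\|^2).$$
Set $d^k=J^k=0$ for $k\le0$, and define
$$P=\sum_{k\ge0}\rho^{-2k}\,p^k\!\cdot\xi^k,\qquad Q=\max\{\|J\|^2,\ 2\varepsilon P\}.$$

**Step 2: the size of the integrators.** Let $\Pi=B^+B$ and $T=\lceil\mu^{-2/3}\rceil$. Summing (2) over $T$ steps gives
$$\frac1T\sum_{j=0}^{T-1}\Pi p^{k+j}=\frac1TB^+(\xi^k-\xi^{k+T})-\frac1T\sum_{j=0}^{T-1}\xi^{k+j}.$$
As a sequence in $k$, the right side has norm at most $C\mu^{-1/3}$. By (10), the left side is within $C\sqrt{TQ}$ of $\Pi p$ in norm. Hence $\|\Pi p\|^2\le C\mu^{-2/3}(1+Q)$.

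In the pinned case $\Pi=I$. Otherwise $\sum_i\xi_i^k=0$, so $\min_ip_i^k\le0\le\max_ip_i^k$, and the mean of $p^k$ is at most $|\Pi p^k|$ in absolute value. In both cases $|p^k|^2\le2n_*|\Pi p^k|^2$. The hypothesis on $\mu$ now gives
$$\mu\|p\|^2\le C\varepsilon^2(1+Q),\qquad w^0\le C\mu^2(1+Q).$$
The weighted sum of (8) gives $Q\le2\varepsilon P+5\mu\|p\|^2+w^0$. Therefore

$$Q\le2\varepsilon P+C\varepsilon^2(1+P). \tag{12}$$

**Step 3: the rate is at least about $1+P$.** The weighted sum of (11) gives
$$(1-\rho^2)\sum_k\rho^{-2k}V^k+\rho^2V^0\ge(1-\rho^2\Lambda\sqrt\varepsilon)(1+P).$$
By Step 2 and $B^+\preceq I/\mu$,
$$2\mu\sum_k\rho^{-2k}V^k\le1+C\Lambda\varepsilon^{3/2}(1+P),\qquad V^0\le C\mu(1+P).$$
Using $1-\rho^2\le2(1-\rho)\le4\mu$, we obtain

$$\frac{1-\rho_*}\mu\ge\frac{1-\rho}\mu\ge(1-C\Lambda\sqrt\varepsilon)(1+P). \tag{13}$$

It remains to prove $P\ge(\pi-o(1))/\Lambda$. We may assume $P\le4/\Lambda$. Then $Q\le C\varepsilon/\Lambda$, $\|d\|\le C\sqrt\varepsilon$ and $w^0\le C\mu^2$.

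**Step 4: the reset inequality.** Write $\hat y(\omega)=\sum_{k\ge0}y^kz^{-k}$ with $z=\rho e^{i\omega}$. Integrals are over $[-\pi,\pi]$ with measure $d\omega/2\pi$. Since $J^k\cdot\xi^k\le0$, we have $\xi^k\cdot d^k\ge\varepsilon|\xi^k|^2$ for $k\ge1$. By Parseval's identity,

$$(1-o(1))\,\varepsilon\le\int\operatorname{Re}\,\hat\xi^*\hat d. \tag{14}$$

We split the integral at $\Omega=\varepsilon\Lambda^{2/3}$.

*Low frequencies.* Take $\ell=\lfloor1/\Omega\rfloor$. The function $\hat d\sum_{j=0}^{\ell-1}z^{-j}$ is the transform of $p^k-p^{\max(k-\ell,0)}$, whose squared norm is at most $C\ell Q$ by (10). For $|\omega|\le\Omega$ the geometric sum has modulus at least $\ell/4$. Thus $\int_{|\omega|\le\Omega}|\hat d|^2\le C\Omega Q$. By Cauchy–Schwarz, these frequencies contribute at most $C\varepsilon\Lambda^{-1/6}$ to (14).

*High frequencies.* From (2),
$$\hat\xi=(zI-I+B)^{-1}\Big(z\xi^0-\frac{B(\hat d+p^0)}{1-z^{-1}}\Big).$$
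For $|\omega|>\Omega$, the point $e^{i\omega}$ is at distance at least $\varepsilon$ from the interval $\mathcal I=[-1+1/\Lambda,1]$, which contains the spectrum of $I-B$. So the initial terms are $O(\mu\varepsilon^{-2})$, and replacing $z$ by $e^{i\omega}$ changes the matrix multiplying $\hat d$ by $O(\mu\varepsilon^{-3})$. Both affect (14) by $o(\varepsilon)$. Diagonalizing $B$ and applying (4), we get

$$(1-o(1))\,\varepsilon\le\frac12\int_{|\omega|>\Omega}\ \sup_{q\in\mathcal I}H_q(\omega)\,|\hat d|^2. \tag{15}$$

**Step 5: averaging against Fejér kernels.** Let $F_\ell(\omega)=\ell^{-1}\big|\sum_{j=0}^{\ell-1}e^{ij\omega}\big|^2$ and $M=\lfloor\Lambda^{-1/3}/\varepsilon\rfloor$. For $\ell\le M$ and $\omega_0\in\{0,\pi\}$,

$$\int F_\ell(\omega-\omega_0)|\hat d|^2\le(1+o(1))\big(\sqrt Q+2\varepsilon\sqrt\ell\,\big)^2. \tag{16}$$

Indeed, $\ell$ times the left side equals $\sum_{k\in\mathbb Z}\big|\sum_{j=k+1}^{k+\ell}(\pm1)^j\rho^{-j}d^j\big|^2$. The weights vary by a factor $1+o(1)$ within a window. So (9) and Minkowski's inequality bound this sum by $(1+o(1))(\sqrt\ell\,\|J\|+2\varepsilon\ell\|\xi\|)^2$.

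Define
$$\Phi=\sum_{\ell=1}^M\frac{4\ell}{\pi(4\ell^2-1)}\,F_\ell .$$
By (3), $s^2\Phi\ge s-2/M$. Since $M\Omega\to\infty$, it follows that $1/s\le(1+o(1))\Phi$ for $|\omega|>\Omega$.

Let $\ell_0=\lceil\sqrt\Lambda\,\rceil$. For $|\omega|\le\pi-1/\ell_0$, (4) gives $H_q\le1/s+C\ell_0$. For larger $|\omega|$ we have $H_q\le2\Lambda$ and $F_{\ell_0}(\omega-\pi)\ge\ell_0/4$. As $F_1\equiv1$, throughout $|\omega|>\Omega$,
$$\sup_{q\in\mathcal I}H_q(\omega)\le(1+o(1))\Phi(\omega)+C\sqrt\Lambda\,\big(F_1(\omega)+F_{\ell_0}(\omega-\pi)\big).$$

The coefficients of $\Phi$ sum to at most $\Lambda/\pi+C$. By (16), the integral in (15) is therefore at most
$$(1+o(1))\frac{\Lambda Q}\pi+C\varepsilon\sqrt{MQ}+C\varepsilon^2M+C\sqrt\Lambda\,(Q+\varepsilon^2\ell_0)=\frac{\Lambda Q}\pi+o(\varepsilon).$$
Hence $Q\ge(2\pi-o(1))\varepsilon/\Lambda$. Then (12) gives $P\ge(\pi-o(1))/\Lambda$, and (13) completes the proof. ∎

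Theorems 1 and 2 give the following.

**Corollary 1.** Let $h_0\le h\le2-1/\Lambda$, $n_0\ge1/\varepsilon$ and $\mu\le\varepsilon^6/n_0^3$. Over all networks with parameters $\mu,h$ and at most $n_0$ agents,
$$\boxed{\ \inf S=1+\frac{\pi+o(1)}{\ln(h_1/h_2)}\ }$$
The same holds over pinned networks of all sizes when $\mu\le\varepsilon^6$.

**Remark 3.** Choose $h=2-1/\Lambda$ and let $\kappa\ge2n_*^3\varepsilon^{-6}$. For small $\varepsilon$, Theorem 2 gives
$$1-r=\frac{hS}\kappa\ge\frac1\kappa\Big(2+\frac{2\pi-1-o(1)}\Lambda\Big)>\frac2{\kappa+1}.$$
So on every such network, PI+R is strictly faster than the best proportional protocol.

### 3.4 Further Discussion

Could larger integral gains, or a different reset element, do much better? Consider the protocols

$$x^{k+1}=x^k-u^k,\qquad u_i^k=c\,\xi_i^k+\beta_i^k\,u_i^{k-1},\qquad c>0. \tag{17}$$

Here $\beta_i^k=0$ if $\xi_i^{k-1}\xi_i^k\le0$. Otherwise $\beta_i^k\in[0,1]$ is any function of agent $i$'s errors from its last reset through time $k-1$. The function is the same for all agents and is unchanged when these errors are multiplied by a nonzero constant. Both $c$ and the function may depend on $\eta_m$ and $\eta_M$.

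PI+R is the case $c=h_1+h_2$, $\beta_i^k=h_2\nu_i^{k-1}/u_i^{k-1}$. The class also contains leaky reset integrators, locally restarted heavy-ball iteration, and every reset filter with a nonnegative nonincreasing impulse response.

**Theorem 3.** Fix $\eta_m,\eta_M$ with $\kappa\ge17$, a protocol (17), and a horizon $K$. There is a network with these extreme eigenvalues, and an initial state with $x^0\ne0$ and $|u^{-1}|\le2|x^0|$, such that $x^k$ has mean zero and
$$|x^k|\ge\frac12\Big(\frac{\kappa-1}{\kappa+3}\Big)^k|x^0|\qquad(0\le k\le K).$$

*Proof.* Notation is local to this proof. Rescale $L$ and $c$ so that $\eta_m=\eta$ and $\eta_M=4+\eta$, where $\eta=4/(\kappa-1)\le1/4$. Put $\rho=1/(1+\eta)=(\kappa-1)/(\kappa+3)$.

Take two cycles of even length $N$ with unit weights, and add a complete graph with weights $\eta/(2N)$ on all $2N$ agents. This network has the required extreme eigenvalues. On states that are opposite on the two cycles, $L$ acts as the cycle Laplacian plus $\eta I$.

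If $c\eta_M-1\ge\rho$, start from a top eigenvector with $u^{-1}=0$. It changes sign at every step and proves the claim. Otherwise put $a=c/\rho$ and $b=a/(1-a)$. Then $0<a<1$ and $0<b<1+\eta/2$.

**The profile.** Seek $x_i^k=\rho^kY(k+i)$, $\xi_i^k=\rho^k\Xi(k+i)$ and $u_i^k=\rho^{k+1}U(k+i)$. With $\Delta(t)=Y(t)-Y(t-1)$, the protocol becomes
$$Y(t+1)=(1+\eta)Y(t)-U(t),\qquad\Xi(t)=U(t)+\Delta(t),\qquad U(t)=a\,\Xi(t)+W(t),$$
where $W(t)=\beta(1+\eta)U(t-1)$. By scale invariance, $\beta$ depends only on $t$. Solving gives
$$(1-a)\,\Xi=\Delta+W,\qquad U=b\Delta+(1+b)W.$$

Start with $Y(-1)=Y(0)=1$ and $W(0)=0$. For $t\ge1$, declare a reset, $W(t)=0$, if $\Xi(t-1)\le0$ or $\Delta(t)\le0$. Otherwise use the protocol's $\beta$. As long as $Y>0$, this agrees with the reset test:

- If $\Xi(t-1)\le0$, then $U(t-1)\le0$. Hence $\Delta(t)=\eta Y(t-1)-U(t-1)>0$ and $\Xi(t)>0$.
- If $\Xi(t-1)>0$ and $\Delta(t)\le0$, then $\Xi(t)\le0$.
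- If $\Xi(t-1)>0$ and $\Delta(t)>0$, then $W(t)\ge0$ and $\Xi(t)>0$.

**The profile does not decay.** Put $q_t=Y(t)/Y(t-1)$ and
$$f(q)=1+\eta-b+b/q,\qquad q_*=(1+\eta)\big(1-(1+b)\eta\big)\in(0,1).$$
At a reset, $q_{t+1}=f(q_t)$. At other steps $\Delta(t)>0$ and $0\le W(t)\le(1+\eta)(\eta Y(t-1)-\Delta(t))$. Thus $b\Delta(t)\le U(t)\le(1+b)(1+\eta)\eta Y(t)$, which means $q_*\le q_{t+1}\le f(q_t)$.

Next,
$$q_*f(q_*)-1=\eta\big[1-(1+\eta-b)\big(b+(1+b)\eta\big)\big]\ge0,$$
because the two positive factors have sum $1+(2+b)\eta<2$. In particular $f(q_*)>1>q_*$. The map $f$ is decreasing, and direct calculation shows that $f(f(q))-q$ has the sign of $f(q)-q$. So $[q_*,f(q_*)]$ is invariant under $f$. By induction it contains every $q_t$, and $Y$ stays positive.

If $q_t\le1$, then step $t$ is a reset and
$$Y(t+1)/Y(t-1)=q_tf(q_t)\ge q_*f(q_*)\ge1.$$
Hence $\max\{Y(t-1),Y(t)\}$ is nondecreasing, and $\sum_tY(t)^2=\infty$.

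**Truncation.** Give agents $1,\dots,N$ of the first cycle the states and error histories of the profile, and give the second cycle their negatives. Then
$$|u_i^{-1}|=|(1+\eta)/q_i-1|\,Y(i)\le2|x_i^0|.$$
Deviations spread from the edge $\{N,1\}$ by one agent per step, so $x_i^k=\rho^kY(k+i)$ for $k<i\le N-k$. Therefore
$$\frac{|x^k|^2}{|x^0|^2}\ge\rho^{2k}\,\frac{\sum_{t=2k+1}^NY(t)^2}{\sum_{t=1}^NY(t)^2}.$$
The last fraction tends to $1$ as $N\to\infty$, uniformly for $k\le K$. ∎

**Remark 4.** Suppose the disagreement under (17) is at most $C'\rho_0^k(|x^0|+|u^{-1}|)$ on all networks with these extreme eigenvalues, with $C'$ independent of the network. Then
$$\rho_0\ge\frac{\kappa-1}{\kappa+3}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.$$
One step of such a protocol thus guarantees no more than two steps of the best proportional protocol.

## 4. Comparison of The Schemes

| Protocol | One minus the worst-case convergence factor |
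|---|---|
| Best proportional protocol [6] | $2/(\kappa+1)$ |
| PI+R with $h=2-1/\Lambda$, in the setting of Corollary 1 | $\big(2+(2\pi-1+o(1))/\Lambda\big)/\kappa$ |
| Any protocol (17), size-independent bound, $\kappa\ge17$ | at most $4/(\kappa+3)$ |
| Tuned momentum without resets [7] | $2/(\sqrt\kappa+1)$ |

These are worst-case statements, so they do not conflict with the settling times simulated in [1]. They show that the gain from local resets cannot be guaranteed to grow with $\kappa$.

## 5. Conclusions

For a small gain ratio and sufficiently ill-conditioned networks, the reset integrator of [1] multiplies the worst-case consensus rate by $1+(\pi+o(1))/\ln(h_1/h_2)$. This is enough to beat every proportional protocol. Within the class (17), for $\kappa\ge17$, no redesign improves the size-independent guarantee by more than a factor of two.

Three questions remain. The first is whether Theorem 2 holds for leaderless networks of unrestricted size. The second is whether the lower bounds persist for unforced runs started with empty integrators. The third is the best constant in Theorem 3.
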